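\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}

\title{The Hydrodynamic Limit of Excitatory--Inhibitory Networks\\ Beyond the Loss of Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a strongly coupled neural network, large excitatory and inhibitory inputs can cancel each other. For an all-to-all network of $2n$ neurons with Poissonian synapses of strength $n^{-1/2}$ and asymptotically Gaussian initial data, MacLaurin and Vilanova identified the large $n$ limit up to the time $\eta$ at which this balanced state loses stability. We continue the limit past $\eta$. Each population remains asymptotically Gaussian on every bounded time interval. The two means follow a fast planar flow, and the variances solve an equation averaged over an attractor of that flow. The attractor may be a balanced state, a limit cycle or, for saturating firing rates, a state at infinity. We prove almost sure convergence through any finite sequence of transitions that satisfy explicit nondegeneracy conditions. These include generic folds and, for smooth firing rates, generic Hopf bifurcations, provided that any jump leads to a single stable state. For initial data within $O(n^{-1/2}\log n)$ of a stably balanced Gaussian law, we also determine the delay in leaving the balanced state, with its exact constant. It has order $n^{-1/3}$ at a generic fold and, for smooth rates, order $n^{-1/4}\sqrt{\log n}$ at a generic Hopf point.
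\end{abstract}

\section{Introduction}

Cortical neurons fire irregularly even though each of them sums thousands of inputs. The theory of balanced networks explains this by a cancellation between excitation and inhibition, which leaves the fluctuations of the input to drive the firing \cite{SN,VS1,VS2}. The cancellation is maintained by feedback, and it can fail. Simulations and formal calculations then show collective oscillations \cite{VS1,BDT}, or `semi-balanced' states in which part of the network is silenced \cite{BZR}.

We study this failure in the model of MacLaurin and Vilanova \cite{MV}. It has $n$ excitatory and $n$ inhibitory neurons with linear synaptic dynamics. Every synapse transmits its own Poissonian spike train, and each spike has an effect of order $n^{-1/2}$, so the mean input is of order $\sqrt n$ unless it cancels. The main theorem of \cite{MV} concerns Gaussian initial data on the `balanced manifold', where the mean inputs vanish and the cancellation is linearly stable. It states that the empirical means and variances converge almost surely, up to the time $\eta$ at which the limit leaves this manifold. The authors ask for an example with $\eta<\infty$ and for a description of what happens afterwards.

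We give such examples, with increasing sigmoidal firing rates, and we extend the limit theorem beyond $\eta$. On the time scale $n^{-1/2}$ the means follow a planar flow in which the variances are parameters. The variances move on the time scale $1$, at a velocity averaged over the current attractor of this flow. Theorem \ref{thm:main} proves convergence to this description through finitely many nondegenerate changes of attractor. It also allows unbalanced initial means. Lemma \ref{lem:generic} verifies the nondegeneracy conditions at generic folds and, for smooth rates, at generic Hopf points, provided that any jump has a single stable destination. Theorem \ref{thm:times} gives a rate of convergence before $\eta$ and, when the initial data converge at rate $n^{-1/2}\log n$, the leading term of the delay at $\eta$.

The proof has two probabilistic ingredients. The first is a Gaussian approximation that needs no stability. We split the neurons into a common drift and individual fluctuations as in \cite{MV}. The fluctuations of a population share one quadratic variation, so they can be compared with the heat flow in the manner of Lindeberg and Bolthausen \cite{Bol}. This reduces the network to a slightly perturbed slow--fast system in four dimensions. We treat that system by the invariant measure method of Artstein and Vigodner \cite{AV,Art}, which extends the theorems of Tikhonov and of Pontryagin and Rodygin \cite{PR}. The Riccati scaling at a fold is classical \cite{MR}.

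The reduction alone cannot determine the limit after a Hopf point. The unperturbed slow--fast system is analytic, so by Neishtadt's theorem \cite{Nei} it follows the unstable balanced state for a time of order one. The second ingredient shows that the network does not. After a correction of perturbed test function type \cite{Kus}, the net synaptic input satisfies an almost linear stochastic equation, and its noise is nondegenerate whenever the Jacobian of the balance equations is invertible. For diffusions with externally imposed noise, the shortening of bifurcation delay was analyzed by Berglund and Gentz \cite{BG1,BG2}, and our Hopf delay has the form found there. Escape from unstable points is also a familiar theme in stochastic approximation \cite{Pem}. The task here is to extract the effective noise from the spiking dynamics.

The closest subsequent work is \cite{MV2}. It treats diffusive networks with nonlinear intrinsic dynamics and spatial structure, again only while the limit stays on the stable balanced manifold. Qui\~ninao and Touboul \cite{QT} formulate a general conjecture on convergence to attracting balanced states. They prove a version of it for a one-dimensional model in which the coupling diverges after the mean-field limit has been taken. In the diffusive limits of \cite{ELL,PRS} the mean input cancels by construction, so balance cannot be lost. We know of no earlier hydrodynamic limit for the model of \cite{MV} that passes the time $\eta$. Our proofs do not rely on the results of \cite{MV}.

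\section{Model Outline}

Throughout, $\alpha,\beta\in\{e,i\}$ label the populations and $j,l\in I_n=\{1,\dots,n\}$ label the neurons. Fix $\tau_\alpha>0$ and $C_{\alpha\beta}\ge0$, and put
\[
c_{\alpha e}=C_{\alpha e},\qquad c_{\alpha i}=-C_{\alpha i},\qquad \eps=n^{-1/2}.
\]
The state $u^j_{\alpha,t}\in\R$ of neuron $(\alpha,j)$ satisfies
\begin{equation}
du^j_{\alpha,t}=-\tau_\alpha^{-1}u^j_{\alpha,t}\,dt+\eps\sum_\beta c_{\alpha\beta}\sum_{l\in I_n}dN^{jl}_{\alpha\beta}(t).
\end{equation}
The counting process $N^{jl}_{\alpha\beta}$ has intensity $f_{\alpha\beta}(u^l_{\beta,t-})$. Different synapses are driven by independent Poisson processes, so no two of them jump together.

Let $\hat\mu^n_{\alpha,t}=n^{-1}\sum_j\delta_{u^j_{\alpha,t}}$, and let $\hat v^n_\alpha(t)$ and $\hat K^n_\alpha(t)$ be its mean and variance. We write $\hat\mu_\alpha[g]$ for the integral of $g$ against this measure, and define
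\begin{equation}
Q_{\alpha\beta}=\hat\mu_\beta[f_{\alpha\beta}],\qquad Y_\alpha=\sum_\beta c_{\alpha\beta}Q_{\alpha\beta},\qquad \hat\Sigma_\alpha=\sum_\beta c_{\alpha\beta}^2Q_{\alpha\beta}.
\end{equation}
Thus $u^j_\alpha$ jumps by $\eps c_{\alpha\beta}$ at rate $nQ_{\alpha\beta}$, and $\sqrt n\,Y_\alpha$ is its mean input.

\subsection{Notation}

Dropping the index $\alpha$ denotes the corresponding pair, as in $v=(v_e,v_i)$. The Gaussian law with mean $m$ and variance $k$ is $\mathcal N(m,k)$, and $\rho(k,\cdot)$ is the density of $\mathcal N(0,k)$. The quadratic Wasserstein distance is $d_W$. Constants $c,C>0$ may change from line to line and do not depend on $n$. Almost sure statements hold for any coupling of the networks of different sizes.

The generator of the Markov process $(u^j_\alpha)\in\R^{2n}$ is $\cL$. For a function $\varphi$ of the configuration, $\Delta\varphi$ is its increment at a spike, and $\cV[\varphi]$ is the sum of $\Delta\varphi\,\Delta\varphi^{\top}$ over all possible spikes, weighted by their rates.

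\section{Assumptions}

The following two hypotheses are in force throughout.

\begin{hypothesis}\label{hyp:f}
The functions $f_{\alpha\beta}$ are Lipschitz, and $0<f_{\alpha\beta}\le C_f$.
\end{hypothesis}

We call the rates \emph{smooth} if each $f_{\alpha\beta}$ has four bounded continuous derivatives, and \emph{saturating} if each has limits at $\pm\infty$. These properties are assumed only where stated. The usual sigmoids have both.

\begin{hypothesis}\label{hyp:init}
The initial conditions are deterministic, and there are $m\in\R^2$ and $k\in(0,\infty)^2$ such that
\[
\delta_n:=\sum_\alpha d_W\big(\hat\mu^n_{\alpha,0},\mathcal N(m_\alpha,k_\alpha)\big)\to0 .
\]
\end{hypothesis}

This amounts to weak convergence together with convergence of the initial means and variances, which the conclusion of \cite{MV} requires at $t=0$. We do not assume that $(m,k)$ is balanced. Put
\[
r_n=\delta_n+n^{-1/2}\log n .
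\]
Random initial conditions independent of the spiking noise are covered by conditioning. For independent Gaussian samples, $\delta_n=O(n^{-1/2}\log n)$ almost surely, by the bound $\E\delta_n^2=O(n^{-1}\log\log n)$ of \cite{BL} and Gaussian concentration.

For $v\in\R^2$ and $K\in(0,\infty)^2$, let $\bar f_{\alpha\beta}(v,K)=\int f_{\alpha\beta}(v_\beta+x)\rho(K_\beta,x)\,dx$, and define the $C^\infty$ functions
\begin{equation}
F_\alpha=\sum_\beta c_{\alpha\beta}\bar f_{\alpha\beta},\qquad
\Sigma_\alpha=\sum_\beta c_{\alpha\beta}^2\bar f_{\alpha\beta},\qquad
G_\alpha=\Sigma_\alpha-\frac{2K_\alpha}{\tau_\alpha},\qquad J=D_vF .
\end{equation}
The \emph{fast flow} $\Phi^K_s$ is the flow of $dv/ds=F(v,K)$ with $K$ frozen. Its state space is $\X=\R^2$ in general. For saturating rates we take $\X=[-\infty,\infty]^2$, to which $F$, $G$ and $\Phi$ extend continuously, an infinite coordinate being left fixed by the flow. In both cases we use the metric $d(v,w)=\sum_\alpha|\arctan v_\alpha-\arctan w_\alpha|$.

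For compact $U\subset\X$, let $\Inv(U,K)$ be the set of points whose entire $\Phi^K$-orbit lies in $U$. An \emph{exit point} of $U$ is a point of $\partial U$ whose backward orbit lies in $U$. An \emph{unstable zero} is a hyperbolic saddle or source of $F(\cdot,K)$ in $\R^2$.

\begin{definition}
A \emph{stable state} at $K$ is one of the following.
\begin{enumerate}
\item[(i)] A sink, that is, a zero $w\in\R^2$ of $F(\cdot,K)$ at which both eigenvalues of $J$ have negative real part.
\item[(ii)] A periodic orbit of $\Phi^K$ whose nontrivial Floquet multiplier is less than $1$.
\item[(iii)] For saturating rates, a point $w\in\X\setminus\R^2$ such that for each $\alpha$, either $w_\alpha=\pm\infty$ and $\pm F_\alpha(w,K)>0$, or $w_\alpha$ is finite, $F_\alpha(w,K)=0$ and $\partial_{v_\alpha}F_\alpha(w,K)<0$.
\end{enumerate}
\end{definition}

The pairs $(w,K)$ in (i) form the balanced manifold $\mathcal U$ of \cite{MV}. Case (iii) describes saturated, silent and semi-balanced networks. A stable state $\Gamma$ is asymptotically stable and carries a unique invariant probability measure $\pi_\Gamma$. It has a compact neighborhood $U$ such that, for $K'$ near $K$, the set $\Inv(U,K')$ is a stable state $\Gamma(K')$, called the \emph{continuation} of $\Gamma$. By the implicit function theorem, the averaged field
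\[
\bar G(K')=\int G(v,K')\,\pi_{\Gamma(K')}(dv)
\]
is smooth near $K$.

Let $\mathcal B_0$ be the basin of attraction of $\Gamma$. If the rates are smooth, form $\mathcal B_{p+1}$ by adding to $\mathcal B_p$ the stable manifold of every unstable zero $w$ whose unstable manifold lies in $\mathcal B_p\cup\{w\}$. Otherwise put $\mathcal B_p=\mathcal B_0$. A point \emph{leads to} $\Gamma$ if it belongs to some $\mathcal B_p$.

An \emph{arc} is a family $(K(t),\Gamma_t)$, indexed by an interval, such that $\Gamma_t$ is a stable state at $K(t)$, $\Gamma_s$ is the continuation of $\Gamma_t$ for $s$ near $t$, and
\begin{equation}\label{eq:limit}
\frac{dK_\alpha}{dt}=-\frac{2K_\alpha}{\tau_\alpha}+\int\Sigma_\alpha(v,K)\,\pi_{\Gamma_t}(dv).
\end{equation}
Every stable state starts a unique maximal arc. If $(m,k)\in\mathcal U$, the arc starting there is the solution $(\bar v(t),K(t))_{t<\eta}$ of \cite{MV}, with $\Gamma_t=\{\bar v(t)\}$. We now specify how one arc may follow another.

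\begin{definition}\label{def:trans}
Consider an arc ending at time $t_*$ and an arc beginning there, with $K$ continuous at $t_*$ and $K_*=K(t_*)$. They are joined by a \emph{regular transition} if there are a compact set $U\subset\R^2$ and a $C^1$ function $h$ with $h(K_*)=0$ for which (T) holds, together with (J) or (C).
\begin{enumerate}
\item[(T)] The set $\Lambda=\Inv(U,K_*)$ lies in the interior of $U$, and $\sup_{v\in\Gamma_t}d(v,\Lambda)\to0$ as $t\uparrow t_*$. Every $\Phi^{K_*}$-invariant probability measure $\pi$ on $\Lambda$ satisfies $\nabla h(K_*)\cdot\int G(v,K_*)\,\pi(dv)>0$.
\item[(J)] \emph{Jump.} For $K$ near $K_*$ with $h(K)>0$, the set $\Inv(U,K)$ is empty or, if the rates are smooth, a single unstable zero. The second arc extends to $t_*$, and every exit point of $U$ for $\Phi^{K_*}$ leads to $\Gamma_{t_*}$.
\item[(C)] \emph{Continuous change.} The set $\Lambda$ is asymptotically stable. For $K$ near $K_*$ with $h(K)>0$, all points of $U$ lead to a stable state $\Gamma(K)\subset U$. These states are continuations of one another, and $|\nabla\bar G|\le Ch^{-2/3}$. For small $t-t_*>0$ we have $h(K(t))>0$ and $\Gamma_t=\Gamma(K(t))$.
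\end{enumerate}
A \emph{regular solution} on $[0,T]$ consists of arcs on $[0,t_1),(t_1,t_2),\dots,(t_M,T]$, joined by regular transitions, such that $K(0)=k$ and $m$ leads to $\Gamma_0$. A single arc on $[0,T]$ is allowed.
\end{definition}

Let $\eta^*$ be the supremum of the $T$ for which a regular solution exists.

\section{Results}

\begin{theorem}\label{thm:main}
Under Hypotheses \ref{hyp:f} and \ref{hyp:init}, the following statements hold almost surely.
\begin{enumerate}
\item[(a)] For every $T<\infty$ and each $\alpha$,
\[
\lim_{n\to\infty}\sup_{t\le T}d_W\Big(\hat\mu^n_{\alpha,t},\,\mathcal N\big(\hat v^n_\alpha(t),\hat K^n_\alpha(t)\big)\Big)=0 .
\]
\item[(b)] If $(K,\Gamma)$ is a regular solution on $[0,T]$, then
\begin{equation}\label{eq:conv}
\sup_{t\le T}|\hat K^n(t)-K(t)|\to0\qquad\text{and}\qquad\sup_{t\in I}d\big(\hat v^n(t),\Gamma_t\big)\to0
\end{equation}
for every compact $I\subset(0,T]\setminus\{t_1,\dots,t_M\}$. If $m\in\Gamma_0$, then $I$ may contain $0$. Moreover, for every bounded continuous $\psi$ on $[0,T]\times\X$,
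\begin{equation}\label{eq:occ}
\int_0^T\psi(t,\hat v^n(t))\,dt\to\int_0^T\!\!\int\psi(t,v)\,\pi_{\Gamma_t}(dv)\,dt .
\end{equation}
\end{enumerate}
\end{theorem}

The case $(m,k)\in\mathcal U$, $T<\eta$ of part (b) is \cite[Theorem 4.1]{MV}. Part (b) also shows that two regular solutions with the same initial data agree away from their transition times. On a periodic orbit $F$ never vanishes but $\int F\,d\pi_{\Gamma}=0$, so excitation and inhibition balance only on average over the fast oscillation.

We next show that the limit continues past $\eta$. Suppose that $(m,k)\in\mathcal U$, that $\eta<\infty$, and that $\bar v(t)\to w_*\in\R^2$ as $t\uparrow\eta$. Put $K_*=K(\eta-)$ and $G_*=G(w_*,K_*)$. Then $J_*=J(w_*,K_*)$ has an eigenvalue on the imaginary axis, and there are two generic cases.

At a \emph{generic fold}, $J_*$ has one zero and one negative eigenvalue, and $\fa\fb>0$, where
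\begin{equation}
\fa=p\cdot D_KF(w_*,K_*)\,G_*,\qquad \fb=\tfrac12\,p\cdot D_v^2F(w_*,K_*)[q,q].
\end{equation}
Here $p$ and $q$ are left and right null vectors with $p\cdot q=1$. We choose their common sign so that $\fa,\fb>0$. Exactly one nonconstant orbit of $\Phi^{K_*}$ issues from $w_*$.

At a \emph{generic Hopf point}, $J_*$ has nonzero imaginary eigenvalues. The zero continues to $w(K)$, with eigenvalues $\lambda(K)\pm\mathrm i\omega(K)$. In a smooth $K$-dependent complex coordinate $\zeta$ centered at $w(K)$, the fast flow has the normal form \cite[Chapter 3]{Kuz}
\begin{equation}\label{eq:hopf}
d\zeta/ds=(\lambda+\mathrm i\omega)\zeta+c_1(K)\zeta|\zeta|^2+O(|\zeta|^4),\qquad\omega>0.
\end{equation}
We require that $\fa:=\nabla\lambda(K_*)\cdot G_*>0$ and $\ell:=\operatorname{Re}c_1(K_*)\ne0$.

\begin{lemma}\label{lem:generic}
In each of the following cases there is a regular transition at $\eta$, so that $\eta^*>\eta$.
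\begin{enumerate}
\item[(i)] A generic fold whose outgoing orbit leads to a stable state. The limit jumps to that state.
\item[(ii)] A generic fold whose outgoing orbit returns to $w_*$ outside the strong stable manifold. The limit continues on periodic orbits near this loop.
\item[(iii)] A generic Hopf point with $\ell<0$, for smooth rates. The limit continues on the small periodic orbits born at $w_*$.
\item[(iv)] A generic Hopf point with $\ell>0$, for smooth rates, if all nonconstant orbits issuing from $w_*$ lead to the same stable state. The limit jumps to that state.
\end{enumerate}
The same holds at the end of any later arc of sinks.
\end{lemma}

Our last result locates the loss of balance for finite $n$. Fix a sufficiently small $r_*>0$, and fix $t_-<\eta$ such that $|\bar v-w_*|<r_*/2$ on $[t_-,\eta)$. Define
\[
T_n=\inf\{t\ge t_-:|\hat v^n(t)-w_*|\ge r_*\}.
\]
At a Hopf point the balanced solution extends slightly past $\eta$ as an unstable solution $(v^0,K^0)$, given by $v^0=w(K^0)$ and $\dot K^0=G(v^0,K^0)$. In that case we also define
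\[
T_n^\gamma=\inf\{t\ge t_-:|\hat v^n(t)-v^0(t)|\ge n^{-\gamma}\}.
\]

\begin{theorem}\label{thm:times}
Let $(m,k)\in\mathcal U$. In (b) and (c), assume also that $\delta_n=O(n^{-1/2}\log n)$.
\begin{enumerate}
\item[(a)] For $T<\eta$, almost surely, $\sup_{t\le T}\big(|\hat v^n-\bar v|+|\hat K^n-K|\big)=O(r_n)$.
\item[(b)] At a generic fold, almost surely,
\[
n^{1/3}(T_n-\eta)\to\Omega_0\,(\fa\fb)^{-1/3},
\]
where $-\Omega_0=-2.338\ldots$ is the largest zero of the Airy function $\Ai$.
\item[(c)] At a generic Hopf point, for smooth rates and $1/8<\gamma<1/2$,
\[
\frac{n^{1/4}}{\sqrt{\log n}}\,(T^\gamma_n-\eta)\to\sqrt{\frac{5/4-2\gamma}{\fa}}\qquad\text{in probability.}
\]
If $\ell>0$, then also $n^{1/4}(\log n)^{-1/2}(T_n-\eta)\to\fa^{-1/2}$ in probability.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:times} needs no assumption on where the network goes after it leaves.

\section{Proof Overview}

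Write $u^j_{\alpha,t}=v^n_\alpha(t)+x^j_{\alpha,t}$, where $v^n$ and an auxiliary variance $K^n$ are defined by
\begin{equation}\label{eq:vK}
\dot v^n_\alpha=-\tau_\alpha^{-1}v^n_\alpha+\sqrt n\,Y_\alpha,\qquad
\dot K^n_\alpha=-2\tau_\alpha^{-1}K^n_\alpha+\hat\Sigma_\alpha,\qquad v^n(0)=\hat v^n(0),\quad K^n(0)=k .
\end{equation}
On a bounded time interval $|v^n|\le C\sqrt n$, and the $K^n$ are uniformly Lipschitz with values in a fixed compact subset of $(0,\infty)^2$. In particular $(K^n)$ is relatively compact for uniform convergence. The first lemma holds regardless of how $v^n$ behaves.

\begin{lemma}\label{lem:gauss}
Let $g$ be bounded and Lipschitz, and let $T<\infty$. With probability at least $1-Cn^{-2}$, for all $t\le T$, $|y|\le n$ and $\alpha$,
\begin{gather}
\Big|n^{-1}\sum_jg(y+x^j_{\alpha,t})-\int g(y+x)\rho(K^n_\alpha(t),x)\,dx\Big|\le Cr_n,\label{eq:gauss}\\
|\hat v^n(t)-v^n(t)|+|\hat K^n(t)-K^n(t)|\le Cr_n .\label{eq:moments}
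\end{gather}
\end{lemma}

Take $g=f_{\alpha\beta}$ and $y=v^n_\beta(t)$ in population $\beta$. By the Borel--Cantelli lemma, almost surely and uniformly on bounded time intervals, $Y=F(v^n,K^n)+O(r_n)$ and
\begin{equation}\label{eq:slowfast}
\eps\dot v^n_\alpha=F_\alpha(v^n,K^n)-\eps\tau_\alpha^{-1}v^n_\alpha+O(r_n),\qquad \dot K^n=G(v^n,K^n)+O(r_n).
\end{equation}
The next four lemmas hold on a single event of probability one, along every subsequence of $n$. The first two are consequences of \eqref{eq:slowfast} alone.

\begin{lemma}\label{lem:shadow}
Suppose that $a_n\to a$ and $K^n(a_n)\to K_*$.
\begin{enumerate}
\item[(i)] If $v^n(a_n)\to w\in\X$, $s_n\to s\in\R$ and $a_n+\eps s_n\ge0$, then $v^n(a_n+\eps s_n)\to\Phi^{K_*}_s(w)$.
\item[(ii)] Let $\Lambda$ be compact, invariant and asymptotically stable for $\Phi^{K_*}$, and let $d(v^n(a_n),\Lambda)\to0$. For each neighborhood $U$ of $\Lambda$ there is $\delta>0$ such that $v^n\in U$ on $[a_n,a+\delta]$ for large $n$.
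\item[(iii)] Let $U\subset\R^2$ be compact, let $\Lambda=\Inv(U,K_*)$ lie in its interior, and let $d(v^n(a_n),\Lambda)\to0$. Let $\theta_n$ be the first time after $a_n$ at which $v^n\in\partial U$. If $\theta_n\to a$, then every limit point of $v^n(\theta_n)$ is an exit point of $U$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $U\subset\X$ be compact. Suppose that $a_n\to a<b$, that $v^n\in U$ on $[a_n,b]$, and that $K^n\to\tilde K$ uniformly on $[0,b]$.
\begin{enumerate}
\item[(i)] If $t^n\to t\in(a,b)$, then every limit point of $v^n(t^n)$ lies in $\Inv(U,\tilde K(t))$.
\item[(ii)] Every weak limit point of the measures $dt\,\delta_{v^n(t)}(dv)$ on $(a,b)\times\X$ has the form $dt\,\pi_t(dv)$. For almost every $t$, $\pi_t$ is a $\Phi^{\tilde K(t)}$-invariant probability measure on $\Inv(U,\tilde K(t))$, and $d\tilde K/dt=\int G(v,\tilde K(t))\,\pi_t(dv)$.
\end{enumerate}
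\end{lemma}

The next lemma uses the spiking noise in an essential way.

\begin{lemma}\label{lem:escape}
Let the rates be smooth. In the setting of Lemma \ref{lem:avg}, there is no $t\in(a,b)$ for which $\Inv(U,\tilde K(t))$ is a single unstable zero.
\end{lemma}

Together these lemmas show that the network follows an arc once it has reached it.

\begin{lemma}\label{lem:track}
Let $(K,\Gamma)$ be an arc on $[a,b)$. Suppose that $a_n\to a$, $K^n(a_n)\to K(a)$ and $v^n(a_n)\to w$, where $w$ leads to $\Gamma_a$. Then $K^n(t)\to K(t)$ and $d(v^n(t),\Gamma_t)\to0$, locally uniformly on $(a,b)$. If $w\in\Gamma_a$, the convergence is uniform on $[a_n,b']$ for every $b'\in(a,b)$.
\end{lemma}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:gauss} with $y=0$ to a countable convergence-determining family of functions $g$. Along any subsequence and any times $t^n\le T$ for which $K^n_\alpha(t^n)$ has a limit $\kappa$, the empirical law of the $x^j_{\alpha,t^n}$ converges weakly to $\mathcal N(0,\kappa)$. By \eqref{eq:moments} its second moment converges too, so it converges in $d_W$. This proves (a).

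By \eqref{eq:moments} it suffices to prove (b) for $(v^n,K^n)$. We prove \eqref{eq:conv} one arc at a time, extending the last arc slightly beyond $T$. Lemma \ref{lem:track} handles the first arc. Suppose that convergence holds on the arc ending at a transition time $t_*$, and take $U,\Lambda,h$ from Definition \ref{def:trans}. The $K^n$ are uniformly Lipschitz, so $K^n(t_*)\to K_*$. By (T) and a diagonal argument, there are times $a_n\uparrow t_*$ with $d(v^n(a_n),\Lambda)\to0$.

A weak limit of $\Phi^K$-invariant probability measures on $U$, as $K\to K_*$, is $\Phi^{K_*}$-invariant and hence carried by $\Lambda$. So (T) gives $c>0$ such that
\begin{equation}\label{eq:transv}
\nabla h(K)\cdot\int G(v,K)\,\pi(dv)\ge c
\end{equation}
for all $K$ near $K_*$ and all $\Phi^K$-invariant probability measures $\pi$ on $U$. Let $\delta$ be small. If, along a subsequence, $v^n\in U$ on $[a_n,t_*+\delta]$ and $K^n\to\tilde K$, then Lemma \ref{lem:avg}(ii) yields
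\begin{equation}\label{eq:cross}
h(\tilde K(t))\ge c\,(t-t_*),\qquad t_*\le t\le t_*+\delta .
\end{equation}

\emph{Case (J).} Let $\theta_n$ be the first time after $a_n$ at which $v^n\in\partial U$. Suppose that $\theta_n\ge t_*+\delta$ along a subsequence, for some small $\delta>0$, and extract a limit $\tilde K$. For $t\in(t_*,t_*+\delta)$ the set $\Inv(U,\tilde K(t))$ is nonempty by Lemma \ref{lem:avg}(i). By \eqref{eq:cross} and (J), the rates are then smooth and this set is a single unstable zero, contrary to Lemma \ref{lem:escape}. Hence $\theta_n\to t_*$. By Lemma \ref{lem:shadow}(iii), every limit point of $v^n(\theta_n)$ leads to $\Gamma_{t_*}$. Lemma \ref{lem:track} gives convergence on the next arc.

\emph{Case (C).} By Lemma \ref{lem:shadow}(ii), $v^n\in U$ on $[a_n,t_*+\delta]$ for some $\delta>0$. Let $\tilde K$ be a limit point of $K^n$, and let $t\in(t_*,t_*+\delta)$. By \eqref{eq:cross}, every limit point of $v^n(t)$ leads to $\Gamma(\tilde K(t))$. Lemma \ref{lem:track} shows that $\tilde K$ has right derivative $\bar G(\tilde K(t))$ at $t$. Thus $\tilde K$ and $K$ solve the same equation from $K_*$, and by \eqref{eq:transv} both satisfy \eqref{eq:cross}.

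Since $\nabla h(K_*)\neq0$, we can use $h$ as a local coordinate. The points $K(t)$ and $\tilde K(t)$ are then joined, within $\{h\ge c(t-t_*)\}$, by a path of length at most $C|K(t)-\tilde K(t)|$. Therefore
\[
|\bar G(K(t))-\bar G(\tilde K(t))|\le C(t-t_*)^{-2/3}|K(t)-\tilde K(t)| .
\]
The coefficient is integrable, so Gronwall's inequality gives $\tilde K=K$ on $[t_*,t_*+\delta]$. Lemma \ref{lem:track}, started at times arbitrarily close to $t_*$, now gives convergence on the whole of the next arc.

This proves \eqref{eq:conv}. On a compact subinterval of an arc, Lemma \ref{lem:avg}(ii) and \eqref{eq:conv} show that every limiting $\pi_t$ is invariant and carried by $\Gamma_t$. It therefore equals $\pi_{\Gamma_t}$. Since $\psi$ is bounded, \eqref{eq:occ} follows.
\end{proof}

\subsection{Proofs}

We begin with the existence of the limit beyond $\eta$.

\begin{proof}[Proof of Lemma \ref{lem:generic}]
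At a fold we take $h$ from \eqref{eq:fold} in the Appendix, and at a Hopf point we take $h=\lambda$. In every case below, the only invariant probability measure on $\Lambda$ is $\delta_{w_*}$, and $\nabla h(K_*)\cdot G_*=\fa>0$. So (T) holds.

(i) Let $U$ be a small box in the coordinates of \eqref{eq:fold}. A backward orbit that stays in $U$ lies in $\{y=0\}$. Hence $\Lambda=\{w_*\}$, the set $\Inv(U,K)$ is empty when $h(K)>0$, and the only exit point lies on the outgoing orbit. This is (J).

(iv) Let $U$ be a small disc. By \eqref{eq:hopf}, $|\zeta|$ increases strictly in $U\setminus\{w(K)\}$ when $\lambda(K)\ge0$. So $\Inv(U,K)=\{w(K)\}$, which is a source when $\lambda(K)>0$, and (J) holds.

(iii) Now $\Lambda=\{w_*\}$ is asymptotically stable. By the Hopf bifurcation theorem, for small $\lambda>0$ a hyperbolic cycle $\Gamma(K)$ attracts all of a small disc $U$ except the source $w(K)$. So every point of $U$ leads to $\Gamma(K)$. In polar coordinates the return map of \eqref{eq:hopf} is $r\mapsto e^{2\pi\lambda/\omega}r-r^3\chi(r,K)$, with $\chi$ smooth and positive. Its nonzero fixed point solves $r\sqrt{\chi}=(e^{2\pi\lambda/\omega}-1)^{1/2}$, and is therefore a smooth function of $(\sqrt\lambda,K)$. The time average of $G$ over one turn is smooth in $(r,K)$, including at $r=0$. Thus $|\nabla\bar G|\le C\lambda^{-1/2}$.

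(ii) Let $\Lambda$ be the loop and $U$ a thin annulus around it. As recalled in the Appendix, $\Lambda$ persists as a normally attracting circle. For $h>0$ the motion on this circle is $dx/ds=g(x,K)$, with $g\asymp h+x^2$ in a suitable angular coordinate $x\in[-\pi,\pi]$. The circle is then a stable periodic orbit attracting $U$, and
\[
\bar G=\frac{\int Gg^{-1}dx}{\int g^{-1}dx},\qquad
\nabla\bar G=\frac{\int\big(g^{-1}\nabla_KG-g^{-2}(G-\bar G)\nabla_Kg\big)dx}{\int g^{-1}dx},
\]
where $G$ is evaluated along the circle. We have $\int g^{-1}\asymp h^{-1/2}$ and $\int|x|g^{-1}\le C\log(1/h)$, so $|G-\bar G|\le C(|x|+\sqrt h\log(1/h))$. Also $\int|x|g^{-2}\le Ch^{-1}$ and $\int g^{-2}\le Ch^{-3/2}$. Hence $|\nabla\bar G|\le Ch^{-1/2}\log(1/h)\le Ch^{-2/3}$.

It remains to construct the second arc in (ii) and (iii). Solve $\dot K=\bar G(K)$ from initial points in $\{h>0\}$ that tend to $K_*$. The speed is bounded, and $h$ increases at rate at least $c$ by \eqref{eq:transv}. The solutions therefore exist for a common time, and a subsequence converges to a solution from $K_*$ that satisfies \eqref{eq:cross}. This gives (C).
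\end{proof}

We turn to the Gaussian approximation.

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Fix $\alpha$ and drop it from the notation. The processes $X^j_t=e^{t/\tau}x^j_t$ are martingales with jumps at most $C\eps$, and no two of them jump together. They all have the predictable quadratic variation
\[
A_t=\int_0^te^{2s/\tau}\hat\Sigma(s)\,ds=e^{2t/\tau}K^n(t)-k,
\]
which is bounded on $[0,T]$ by a constant $A_*$. By Lemma \ref{lem:bernstein}, a martingale $M$ with jumps at most $C/n$ and $\langle M\rangle_T\le C/n$ satisfies
\begin{equation}\label{eq:small}
\mathbb P\Big(\sup_{t\le T}|M_t-M_0|>\eps\log n\Big)\le2e^{-c(\log n)^2}.
\end{equation}
This applies to $n^{-1}\sum_jX^j$, which starts at $0$. It also applies to $n^{-1}\sum_j(X^j)^2-A$, which starts at $k+O(\delta_n)$, if we stop this martingale when it has moved by $1$. Indeed, until then $n^{-1}\sum_j(X^j)^2\le C$ and $\max_j|X^j|\le C\sqrt n$. These two bounds give \eqref{eq:moments}.

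Now fix $a\in[0,A_*+1]$, $b\in[0,1]$ and $y\in[-n,n]$. Put $\phi(x)=g(y+bx)$ and $\phi_s=\phi*\rho(s,\cdot)$. For $r\le a$, the function $H(r,x)=\phi_{a+\eps^2-r}(x)$ satisfies
\[
\partial_rH+\tfrac12\partial_x^2H=0,\qquad|\partial_xH|\le C,\qquad|\partial_x^3H|\le\frac{C}{a+\eps^2-r}.
\]
As long as $A_t\le a$, It\^o's formula and a Taylor expansion of the jumps give
\[
n^{-1}\sum_jH(A_t,X^j_t)=n^{-1}\sum_jH(0,X^j_0)+M_t+R_t .
\]
Here the martingale $M$, stopped when $A$ exceeds $a$, satisfies \eqref{eq:small}. The second order terms cancel by the heat equation. The compensator of the cubed absolute jumps of $X^j$ is at most $C\eps\,dA$, so
\[
|R_t|\le C\eps\int_0^a\frac{dr}{a+\eps^2-r}\le C\eps\log n .
\]
The initial term is $\phi_{a+k}(0)+O(\delta_n+\eps)$. If $a-1/n\le A_t\le a$, then $H(A_t,\cdot)=\phi+O(\eps)$ and $\phi_{a+k}(0)=\phi_{A_t+k}(0)+O(\eps)$. Outside the exceptional event in \eqref{eq:small} we thus have, at all such times,
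\[
\Big|n^{-1}\sum_j\phi(X^j_t)-\phi_{A_t+k}(0)\Big|\le Cr_n .
\]
Take a union bound over a grid of mesh $1/n$ in $(a,b,y)$, which has $O(n^4)$ points. Since $g$ is Lipschitz and $n^{-1}\sum_j|X^j_t|\le C$, the estimate extends to all $t$, $b$ and $y$. The choice $b=e^{-t/\tau}$ gives \eqref{eq:gauss}, because $b^2(A_t+k)=K^n(t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shadow}]
(i) By \eqref{eq:vK}, $v^n_\alpha(a_n+\eps s)=e^{-\eps s/\tau_\alpha}v^n_\alpha(a_n)+O(|s|)$ for bounded $s$. So a coordinate that tends to $\pm\infty$ at $s=0$ does so uniformly for bounded $s$, and the other coordinates stay bounded. For the latter, \eqref{eq:slowfast} in the time variable $s$ is the fast equation with an error $o(1)$. Gronwall's inequality applies.

(ii) Choose a compact neighborhood $V$ of $\Lambda$ and $S>0$ such that $\Phi^{K}_s(V)\subset\operatorname{int}U$ for $0\le s\le S$ and $\Phi^K_S(V)\subset\operatorname{int}V$ when $K=K_*$. These inclusions persist for $K$ in a closed ball around $K_*$. Choose $\delta$ so that $K^n$ stays in this ball on $[a_n,a+\delta]$. By (i) and compactness, for large $n$ and all $t$ in this interval, $v^n(t)\in V$ implies that $v^n\in U$ on $[t,t+\eps S]$ and $v^n(t+\eps S)\in V$. Now iterate.

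(iii) If $(\theta_n-a_n)/\eps$ had a bounded subsequence, then by (i) the points $v^n(\theta_n)\in\partial U$ would accumulate on $\Lambda$. So this ratio tends to infinity. Apply (i) at $\theta_n$ with $s<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Part (i) follows from Lemma \ref{lem:shadow}(i), applied with every $s\in\R$. For (ii), the time marginal of a limit point is Lebesgue measure, so the limit disintegrates as $dt\,\pi_t$ with $\pi_t(U)=1$. Let $\varphi$ be bounded and continuous on $\X$, let $\chi\in C_c((a,b))$, and let $s\in\R$. A shift of the time variable gives
\[
\int\chi(t)\big[\varphi(v^n(t+\eps s))-\varphi(v^n(t))\big]dt\to0 .
\]
By Lemma \ref{lem:shadow}(i) and compactness, we may replace $v^n(t+\eps s)$ here by $\Phi^{\tilde K(t)}_s(v^n(t))$. Hence $\int\chi(t)\int(\varphi\circ\Phi_s^{\tilde K(t)}-\varphi)\,d\pi_t\,dt=0$. Using countably many $\varphi$ and $s$, we find that $\pi_t$ is invariant for almost every $t$. Its support is then an invariant subset of $U$. The equation for $\tilde K$ follows by passing to the limit in the integrated form of \eqref{eq:slowfast}.
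\end{proof}

To prove Lemma \ref{lem:escape} we must look inside the error terms of \eqref{eq:slowfast}. For smooth rates, define the following functions of the configuration:
\[
\hat J_{\alpha\beta}=c_{\alpha\beta}\,\hat\mu_\beta[f'_{\alpha\beta}],\qquad
B_\alpha=\sum_\beta c_{\alpha\beta}\Big(\tfrac12\hat\Sigma_\beta\,\hat\mu_\beta[f''_{\alpha\beta}]-\tau_\beta^{-1}\hat\mu_\beta[uf'_{\alpha\beta}]\Big),\qquad
Z=Y+\eps\hat J^{-1}B .
\]
The correction in $Z$ removes a drift of order one, which would otherwise dominate the noise. Let $\mathcal D_R$ be the set of configurations with $\|\hat J^{-1}\|\le R$, and with $\hat\mu_\beta[u^2]\le R$ and $\hat\Sigma_\beta\ge1/R$ for both $\beta$.

\begin{lemma}\label{lem:input}
Let the rates be smooth and fix $R$. For large $n$, uniformly on $\mathcal D_R$, we have $|Z-Y|\le C\eps$ and
\[
\cL Z=\sqrt n\,\hat JZ+O(|Z|+\eps),\qquad|\Delta Z|\le Cn^{-3/2},\qquad cI\le n\,\cV[Z]\le CI .
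\]
\end{lemma}

\begin{proof}
The first bound holds because $B$ is bounded on $\mathcal D_R$. For any $C^1$ function $g$,
\begin{equation}\label{eq:gen}
\cL\hat\mu_\beta[g]=-\tau_\beta^{-1}\hat\mu_\beta[ug']+\sum_{\beta'}nQ_{\beta\beta'}\,\hat\mu_\beta\big[g(\cdot+\eps c_{\beta\beta'})-g\big].
\end{equation}
Taking $g=f_{\alpha\beta}$ and expanding with a third order remainder gives
\begin{equation}\label{eq:LY}
\cL Y=\sqrt n\,\hat JY+B+O(\eps)=\sqrt n\,\hat JZ+O(\eps).
\end{equation}
The vector $\hat J^{-1}B$ is a smooth function of the averages $\hat\mu_\beta[g]$ with $g\in\{f_{\alpha\beta},f'_{\alpha\beta},f''_{\alpha\beta},uf'_{\alpha\beta}\}$. Its derivatives are bounded near the values that these averages take on $\mathcal D_R$. Each such $g$ satisfies $|g'|+|g''|\le C(1+|u|)$. So \eqref{eq:gen} gives $\cL\hat\mu_\beta[g]=O(\sqrt n|Y|+1)$. A spike onto neuron $(\beta,j)$ changes $\hat\mu_\beta[g]$ by $O(n^{-3/2}(1+|u^j_\beta|))$, where $|u^j_\beta|\le\sqrt{Rn}$, and hence $\cV[\hat\mu_\beta[g]]=O(1/n)$. It follows that $\cL(\hat J^{-1}B)=O(\sqrt n|Y|+1)$. With \eqref{eq:LY}, this gives the formula for $\cL Z$.

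Let $\xi_\beta=(c_{e\beta}f'_{e\beta},\,c_{i\beta}f'_{i\beta})^\top$. A spike from population $\beta'$ onto $(\beta,j)$ produces
\[
\Delta Z=n^{-3/2}c_{\beta\beta'}\,\xi_\beta(u^j_\beta)+O\big(n^{-2}(1+|u^j_\beta|)\big)=O(n^{-3/2}).
\]
Summing against the rates $nQ_{\beta\beta'}$, we obtain
\[
n\,\cV[Z]=\sum_\beta\hat\Sigma_\beta\,\hat\mu_\beta[\xi_\beta\xi_\beta^\top]+O(\eps).
\]
The sum is bounded. Since $\hat\mu_\beta[\xi_\beta]$ is column $\beta$ of $\hat J$, Jensen's inequality bounds it below by $R^{-1}\hat J\hat J^\top\ge R^{-3}I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Fix $R$ and a hyperbolic matrix $J_0$ that has an eigenvalue with positive real part. We choose a symmetric matrix $P$ such that
\[
J_0^\top P+PJ_0>0,\qquad \tr\big(P\,n\cV[Z]\big)\ge c>0\ \text{ on }\mathcal D_R .
\]
For a source, take the positive definite solution of $J_0^\top P+PJ_0=I$. For a saddle, take $P=l_+l_+^\top-\kappa\,l_-l_-^\top$, where $l_+$ and $l_-$ are the unstable and stable left eigenvectors. The trace bound holds for small $\kappa>0$ by Lemma \ref{lem:input}. Let $\mathcal O$ be an open ball around $J_0$ on which the first inequality holds uniformly, and put $\mathcal D=\mathcal D_R\cap\{\hat J\in\mathcal O\}$.

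Set $X=n^{3/2}Z^\top PZ$ and $H=1+n^{3/2}|Z|^2$. On $\mathcal D$ and for large $n$, Lemma \ref{lem:input} and Young's inequality give
\[
\cL X\ge n^{3/2}\big(c\sqrt n|Z|^2-C\eps|Z|+c/n\big)\ge c'\sqrt n\,H .
\]
As $Z$ is bounded, we also have $|\Delta X|\le C$ and $\cV[X]\le C\sqrt n\,H$. The function $\psi(x)=\operatorname{arsinh}(x/L)$ satisfies $\psi'=(L^2+x^2)^{-1/2}$ and $|\psi''|\le\psi'/(2L)$. If the constant $L$ is large, then $\psi'$ changes by a factor at most $2$ across a jump of $X$. Since $|X|\le CH$,
\[
\cL\psi(X)\ge\psi'(X)\big(\cL X-L^{-1}\cV[X]\big)\ge c\sqrt n\,\psi'(X)H\ge c''\sqrt n\qquad\text{on }\mathcal D .
\]
Up to and including the exit from $\mathcal D$ we have $|\psi(X)|\le C\log n$. By Dynkin's formula, the mean exit time is at most $C\eps\log n$, from any starting configuration in $\mathcal D$. By Markov's inequality and the Markov property, the probability of remaining in $\mathcal D$ throughout a given time interval $I$ is at most $2\exp(-c|I|\sqrt n/\log n)$. This is summable in $n$.

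For each integer $R$, countably many of the balls $\mathcal O$ cover all the matrices $J_0$. Almost surely, for each of the resulting sets $\mathcal D$ and each interval $I$ with rational endpoints, the network remains in $\mathcal D$ throughout $I$ for only finitely many $n$.

Suppose now that $\Inv(U,\tilde K(t))=\{w\}$, with $w$ an unstable zero. By Lemma \ref{lem:avg}(i), $(v^n,K^n)$ is as close as we like to $(w,\tilde K(t))$ on a sufficiently short interval $I$ around $t$, for all large $n$ in the subsequence. By Lemma \ref{lem:gauss}, applied also to $f'_{\alpha\beta}$, the second moments are bounded on $I$, and $\hat J$ and $\hat\Sigma$ are close to $J(w,\tilde K(t))$ and $\Sigma(w,\tilde K(t))$. This Jacobian is invertible, so no row of $(c_{\alpha\beta})$ vanishes, and both components of $\Sigma$ are positive. The network therefore remains in one of the sets $\mathcal D$ throughout $I$ for infinitely many $n$, which is a contradiction.
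\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
It suffices to show that every subsequence has a further subsequence with the stated convergence. Suppose first that $w\in\mathcal B_{p+1}\setminus\mathcal B_p$, so that its orbit converges to an unstable zero $w'$. By Lemma \ref{lem:shadow}(i) and a diagonal argument, we can increase $a_n$ by $o(1)$ so that $v^n(a_n)\to w'$. Take a small closed ball $U$ around $w'$. For $K$ near $K(a)$ the set $\Inv(U,K)$ is a single unstable zero, so by Lemma \ref{lem:escape} the hitting time of $\partial U$ tends to $a$. By Lemma \ref{lem:shadow}(iii), the hitting points accumulate on the unstable manifold of $w'$, and hence in $\mathcal B_p$. By induction we may assume that $w\in\mathcal B_0$. Increasing $a_n$ by $o(1)$ once more, we may assume that $d(v^n(a_n),\Gamma_a)\to0$. No change of $a_n$ is needed if $w\in\Gamma_a$.

Let $U$ be the neighborhood of $\Gamma_a$ that defines its continuation. By Lemma \ref{lem:shadow}(ii), $v^n\in U$ on $[a_n,a+2\delta]$ for some small $\delta>0$. By Lemma \ref{lem:avg}(ii), every limit point of $K^n$ solves the smooth equation $\dot K=\bar G(K)$ there, and so equals $K$. Let $t^n\in[a_n,a+\delta]$ converge to $t$. Then $d(v^n(t^n),\Gamma_t)\to0$. For $t>a$ this follows from Lemma \ref{lem:avg}(i), and for $t=a$ from Lemma \ref{lem:shadow}(ii) with arbitrarily small neighborhoods. So the convergence is uniform on $[a_n,a+\delta]$.

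Let $b_*$ be the supremum of the $b'<b$ for which convergence is uniform on $[a_n,b']$. If $b_*<b$, a diagonal argument gives $b_n\uparrow b_*$ with uniform convergence on $[a_n,b_n]$. The previous paragraph, started at $b_n$, extends the convergence beyond $b_*$. Hence $b_*=b$.
\end{proof}

We finish with the quantitative estimates. By \eqref{eq:moments}, $(\hat v^n,\hat K^n)$ and $(v^n,K^n)$ differ by $O(r_n)$. For $t<\eta$ put $D(t)=r_n+\sup_{s\le t}|K^n(s)-K(s)|$.

\begin{proof}[Proof of Theorem \ref{thm:times}(a)]
Let $J_t=J(\bar v(t),K(t))$, and let $P_t>0$ solve $J_t^\top P_t+P_tJ_t=-I$. The matrix $P_t$ is $C^1$ in $t$. Put $y=v^n-\bar v$ and $E=(y^\top P_ty)^{1/2}$. While $|y|$ is below a small constant, \eqref{eq:slowfast} gives $\eps\dot y=J_ty+O(|y|^2+D)$, and hence $\eps\dot E\le-cE+CD$. Since $D$ is nondecreasing and $E(0)\le Cr_n$, we get $E\le CD$. Then $\dot D\le C(E+D)\le CD$, so $E+D\le Cr_n$. In particular $|y|$ stays small up to time $T$ when $n$ is large.
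\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:times}(b)]
By (a) we may take $t_-$ as close to $\eta$ as we wish. Let $(x,y)$ be the coordinates \eqref{eq:fold} of $v^n$ at the parameter $K^n$. We work while $|v^n-w_*|\le2r_*$ and $t$ is near $\eta$. By \eqref{eq:slowfast}, $\eps\dot y=-\nu y+O(r_n)$, and $y(t_-)=O(r_n)$ by (a). Hence
\begin{equation}\label{eq:x}
y=O(r_n),\qquad\eps\dot x=g(x,K^n)+O(r_n).
\end{equation}

Let $\sigma=\sqrt{\eta-t}$. The coordinate $\bar x$ of $\bar v$ is the negative root of $g(\cdot,K(t))$. It satisfies $\bar x\sim-\sigma\sqrt{\fa/\fb}$ and $|d\bar x/dt|\le C/\sigma$. Also $\partial_xg(x,K(t))\le-c\sigma$ when $|x-\bar x|\le c\sigma$. As long as this last condition holds,
\[
\eps\frac{d}{dt}|x-\bar x|\le-c\sigma|x-\bar x|+CD+C\eps/\sigma .
\]
The function $D/\sigma+\eps/\sigma^2$ is nondecreasing, so comparison gives
\begin{equation}\label{eq:xbar}
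|x-\bar x|\le C(D/\sigma+\eps/\sigma^2),\qquad\text{and hence}\qquad\dot D\le C(D/\sigma+\eps/\sigma^2).
\end{equation}
Let $L\ge1$ and $t\le\eta-Ln^{-1/3}$. Since $\int dt/\sigma\le C$ and $\int dt/\sigma^2\le C\log n$, Gronwall's inequality gives $D\le Cr_n$. Then $|x-\bar x|/\sigma\le CL^{-3/2}+o(1)$. So for large $L$ and $n$, the bounds \eqref{eq:xbar} hold up to time $\eta-Ln^{-1/3}$.

Put $X(s)=n^{1/6}x(\eta+n^{-1/3}s)$. While $s$ and $X$ are bounded, $K^n=K_*+n^{-1/3}(sG_*+o(1))$. By \eqref{eq:x} and \eqref{eq:xbar},
\[
X'=\fa s+\fb X^2+o(1),\qquad X(-L)=-\sqrt{\fa L/\fb}+O(1/L)+o(1).
\]
The limiting Riccati equation has the solution
\[
X_*(s)=-\fb^{-1}\frac{d}{ds}\log\Ai\big(-(\fa\fb)^{1/3}s\big).
\]
It satisfies $X_*(-L)=-\sqrt{\fa L/\fb}+O(1/L)$ and $\sup_{s\le0}X_*<0$, and it tends to $+\infty$ as $s\uparrow s_*=\Omega_0(\fa\fb)^{-1/3}$. The difference $\xi$ between another solution and $X_*$ obeys $\xi'=\fb(2X_*+\xi)\xi$, so a small difference does not grow on $[-L,0]$. Letting $n\to\infty$ and then $L\to\infty$ gives $X(0)\to X_*(0)$. Thus $X\to X_*$ locally uniformly on $[0,s_*)$, and $\liminf n^{1/3}(T_n-\eta)\ge s_*$.

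Given $M>0$, choose $s_M\in(0,s_*)$ with $X_*(s_M)>M$. After this time $h(K^n)$ is positive and increasing while $|v^n-w_*|\le2r_*$, so \eqref{eq:x} gives $X'\ge\fb X^2/2$. Hence $v^n$ leaves this ball by the rescaled time $s_*+2/(\fb M)$. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:times}(c)]
\emph{Step 1: an equation for the squared amplitude.} Since $J_*$ is invertible, $z=F(v,K)$ is a local coordinate, with inverse $v=V(z,K)$. In this coordinate the fast flow is $dz/ds=J(V(z,K),K)z$. Let $W(z,K)=|\zeta|^2$. Near $z=0$ we have $W\asymp|z|^2$, $|\nabla_zW|\le C\sqrt W$, $|\nabla_KW|\le CW$ and $cI\le D_z^2W\le CI$. By \eqref{eq:hopf},
\begin{equation}\label{eq:Wflow}
\nabla_zW\cdot J(V(z,K),K)z=2W\big(\lambda(K)+O(W)\big).
\end{equation}

Take $t_-$ close to $\eta$ and put $W_t=W(Z_t,K^n(t))$. We condition on the past up to $t_-$, on the event that the bounds of Lemma \ref{lem:gauss} for $f_{\alpha\beta}$ and $f'_{\alpha\beta}$ have held so far. By the proof of (a), $W_{t_-}\le Cr_n^2$. Let $\theta=\theta_\gamma$ be the first time after $t_-$ at which one of the following occurs:
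\begin{enumerate}
\item[(1)] $W_t\ge n^{-2\gamma}$;
\item[(2)] $|K^n(t)-K^0(t)|\ge n^{-1/3}$;
\item[(3)] one of those bounds of Lemma \ref{lem:gauss} fails;
\item[(4)] $t=\eta+n^{-1/4}\log n$.
\end{enumerate}
Alternative (3) has probability $o(1)$. Before $\theta$ we have $Z=F(v^n,K^n)+O(r_n)$, so the continuous path $v^n$ cannot leave the coordinate chart. The configuration stays in some $\mathcal D_R$, and
\[
v^n=V(Z,K^n)+O(r_n),\qquad\hat J=J(V(Z,K^n),K^n)+O(r_n).
\]
By Lemma \ref{lem:input} and \eqref{eq:Wflow}, the drift of $W_t$ is
\[
2\sqrt n\,W\big(\lambda(K^n)+O(W+r_n)\big)+O(\eps\sqrt W)+q/n,\qquad c\le q\le C .
\]
Put $\kappa=\min(2\gamma,1/3)-1/4\in(0,1/12]$ and $\lambda^0(t)=\lambda(K^0(t))$. Using $\eps\sqrt W\le n^{1/4-\kappa}W+n^{-5/4+\kappa}$, we obtain, up to time $\theta$,
\begin{equation}\label{eq:W}
dW=\big(2\sqrt n\,\lambda^0(t)+n^{1/4}e_t\big)W\,dt+\frac{q_t}{n}\,dt+dM .
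\end{equation}
Here $e$ and $q$ are predictable, with $|e_t|\le Cn^{-\kappa}$ and $c\le q_t\le C$. The martingale $M$ has jumps $O(n^{-3/2})$, and $d\langle M\rangle\le Cn^{-1}(W+n^{-3})\,dt$.

\emph{Step 2: before $\eta$.} Let $\beta(t)=2\sqrt n\,\lambda^0(t)+n^{1/4}$. Since $\lambda^0(t)\le-c(\eta-t)$ on $[t_-,\eta]$,
\[
\int_s^t\beta\le C-c\sqrt n\,(t-s)^2\quad(t_-\le s\le t\le\eta),\qquad\int_{t_-}^\eta\max(\beta,0)\le C .
\]
Applying the integrating factor $\exp(-\int\beta)$ to \eqref{eq:W} gives
\begin{equation}\label{eq:EW}
\E[W_t;\,t<\theta]\le Cr_n^2e^{-c\sqrt n(t-t_-)^2}+Cn^{-5/4},\qquad t_-\le t\le\eta .
\end{equation}
Substituting back into \eqref{eq:W} gives $\E W_{\theta\wedge\eta}\le Cr_n^2=o(n^{-2\gamma})$. So the probability that (1) stops the process by time $\eta$ tends to zero.

Next, $|v^n-w(K^n)|\le C(\sqrt W+r_n)$. By Gronwall's inequality, $|K^n(t)-K^0(t)|\le Cr_n+C\int_{t_-}^t\sqrt{W_s}\,ds$ for $t\le\theta$. The integral up to $\theta\wedge\eta$ has mean $O(r_n)$ by \eqref{eq:EW}, and the rest is at most $n^{-1/4-\gamma}\log n$. Hence
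\begin{equation}\label{eq:KK}
\sup_{t_-\le t\le\theta}|K^n-K^0|=o_{\mathbb P}\big(\min(n^{-1/3},n^{-\gamma})\big).
\end{equation}
Thus (2) has probability $o(1)$, and $\mathbb P(\theta>\eta)\to1$.

\emph{Step 3: after $\eta$.} We work on $\{\theta>\eta\}$. Put $R_s=n^{5/4}W_{\eta+n^{-1/4}s}$ and $\Theta=n^{1/4}(\theta-\eta)\le\log n$. For $0\le s\le\Theta$, equation \eqref{eq:W} becomes
\[
dR=(2\fa s+e_s)R\,ds+q_s\,ds+dM,\qquad d\langle M\rangle\le C(R+1)\,ds,
\]
with new processes $e,q,M$. The bounds on $e$ and $q$ are unchanged, and $|\Delta R|\le1$. By \eqref{eq:EW}, $\E R_0\le C$. Let $\mathcal E_s=\exp\int_0^s(2\fa r+e_r)\,dr=e^{\fa s^2+o(1)}$. Stopped at $\Theta$, the ratio $R/\mathcal E$ is a nonnegative submartingale with bounded mean. By Doob's inequality,
\begin{equation}\label{eq:upper}
\sup_{s\le\Theta}R_se^{-\fa s^2}=O_{\mathbb P}(1).
\end{equation}
In particular $\Theta\ge c\sqrt{\log n}$ with probability tending to one.

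For a lower bound, let $L=(\log n)^{1/8}$ and $\sigma=\inf\{s\ge1:R_s\ge L\}$. The drift of $R$ is at least $c$ for $s\ge1$, so optional stopping gives $c\,\E(\sigma\wedge\Theta-1)^+\le L+1$. Hence $\sigma\le L^2<\Theta$ with probability tending to one. Condition on the past up to such a $\sigma$, and consider $\tilde R_s=R_s\mathcal E_\sigma/\mathcal E_s$ for $s\ge\sigma$, stopped at $\Theta$. Its drift is positive. Because $\mathcal E_\sigma/\mathcal E_s\le e^{-\fa(s-\sigma)}$, its mean is at most $R_\sigma+C$, and its martingale part has variance at most
\[
C\int_\sigma^\infty\E(\tilde R_s+1)\,e^{-\fa(s-\sigma)}\,ds\le CR_\sigma .
\]
By Doob's inequality, $\inf\tilde R\ge R_\sigma/2$ with conditional probability at least $1-C/L$. On this event $\log R_\Theta\ge\fa\Theta^2-\fa L^4-o(1)$. Together with \eqref{eq:upper}, this gives
\[
\log R_\Theta=\fa\Theta^2+o_{\mathbb P}(\log n).
\]
Since $R_\Theta\le n^{5/4-2\gamma}+1$, alternative (4) has probability $o(1)$. So with probability tending to one the process is stopped by (1), and
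\begin{equation}\label{eq:Theta}
\Theta^2/\log n\to(5/4-2\gamma)/\fa\qquad\text{in probability.}
\end{equation}
By \eqref{eq:KK}, up to time $\theta_\gamma$ the distance $|\hat v^n-v^0|$ lies between $c\sqrt W-o_{\mathbb P}(n^{-\gamma})$ and $C\sqrt W+o_{\mathbb P}(n^{-\gamma})$. For $1/8<\gamma'<\gamma<\gamma''<1/2$ we therefore have $\theta_{\gamma''}\le T_n^\gamma\le\theta_{\gamma'}$ with probability tending to one. Letting $\gamma',\gamma''\to\gamma$ proves the first assertion.

\emph{Step 4: the case $\ell>0$.} With probability tending to one, $T_n\ge\theta_\gamma$. Letting $\gamma\downarrow1/8$ in \eqref{eq:Theta} gives the lower bound on $T_n$.

For the upper bound, take $\gamma\in(1/8,1/4)$ and consider the absolutely continuous process $\tilde W=|\zeta(v^n,K^n)|^2$. With probability tending to one, at time $\theta_\gamma$ we have
\[
\tilde W\ge\tfrac12n^{-2\gamma},\qquad\lambda(K^n)\ge\lambda_n:=\tfrac12n^{-1/4}\sqrt{\fa\log n}.
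\]
While $|v^n-w_*|\le2r_*$ and $t$ is near $\eta$, the quantity $\lambda(K^n)$ increases. Then \eqref{eq:slowfast} and \eqref{eq:hopf} give
\[
\eps\frac{d\tilde W}{dt}\ge2\lambda_n\tilde W+\ell\tilde W^2-Cr_n\tilde W^{1/2}\ge\lambda_n\tilde W+\ell\tilde W^2 ,
\]
because $r_nn^\gamma=o(\lambda_n)$. The linear term brings $\tilde W$ to $n^{-1/4}$ within time $C(2\gamma-1/4)n^{-1/4}\sqrt{\log n}$, where $C$ does not depend on $\gamma$. The quadratic term then forces $v^n$ out of the ball within a further time $n^{-1/4}/\ell$. Let $\gamma\downarrow1/8$.
\end{proof}

\section{Examples}

We give two networks with increasing sigmoidal rates for which $\eta<\infty$. In both, $C_{\alpha\beta}=1$. Let $S(x)=\int_0^x\rho(1,y)\,dy$, which takes values in $(-\frac12,\frac12)$. It satisfies
\[
\int S\big((v+x)/\sigma\big)\rho(K,x)\,dx=S\big(v/\sqrt{\sigma^2+K}\big).
\]
We abbreviate $S_\beta=S(v_\beta/\sqrt{1+K_\beta})$.

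\subsection{Onset of fast oscillations}

Take
\[
f_{ee}=f_{ii}=3+S,\qquad f_{ei}=3+4S,\qquad f_{ie}=3+2S,
\]
with $\tau_e=1<\tau_i$, $m=0$ and $k=(3,1)$. Then $F=(S_e-4S_i,\;2S_e-S_i)$, and its only zero is $v=0$. There $\det J>0$, and $\tr J$ has the sign of $K_i-K_e$.

On a sink or a cycle $\int F\,d\pi=0$, which forces $\int S_e\,d\pi=\int S_i\,d\pi=0$. So \eqref{eq:limit} reads $\dot K_\alpha=6-2K_\alpha/\tau_\alpha$, and
\[
K_e(t)=3,\qquad K_i(t)=3\tau_i-(3\tau_i-1)e^{-2t/\tau_i},\qquad\eta=\frac{\tau_i}{2}\log\frac{3\tau_i-1}{3\tau_i-3}.
\]
At $\eta$ the eigenvalues cross the imaginary axis with $\fa>0$. The field is odd, so it has no quadratic terms. Hence $\ell$ has the sign of the mean of the quadratic part of $\operatorname{div}F$ over the ellipses preserved by the linearized flow. That quadratic part is a positive multiple of $v_i^2-v_e^2$. The ellipses are $\{v_e^2-v_ev_i+2v_i^2\le\mathrm{const}\}$, and on them the mean of $v_e^2$ is twice that of $v_i^2$. Thus $\ell<0$, and Lemma \ref{lem:generic}(iii) applies.

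The fast flow does not depend on $\tau_i$. If $\tau_i-1$ is small, then $K(t)$ stays for all $t>\eta$ in the region where the stable Hopf cycle exists. In that case $\eta<\infty$ and $\eta^*=\infty$, so Theorem \ref{thm:main} gives the limit on every bounded time interval.

\subsection{A discontinuous jump}

Take
\[
f_{ee}=20+S,\qquad f_{ie}(x)=20-\delta+2S(x/4),\qquad f_{ei}=f_{ii}=20+20S,
\]
with $\tau_e=1$, $\tau_i=1/20$, $k=(1,1)$ and a small $\delta\in(0,\frac12)$. Since $28\le\Sigma_\alpha\le52$, we have $K_i\le1.3$ at all times, and $\dot K_e\ge20$ while $K_e\le4$. Put
\[
g(v_e,K_e)=F_i-F_e=2S\big(v_e/\sqrt{16+K_e}\big)-S_e-\delta .
\]
The strip $\{|20S_i|\le2\}$ contains all zeros of $F$ in its interior and is forward invariant for the fast flow. In it $\partial_{v_i}(20S_i)>4$ and $\partial_{v_e}S_e<1$, so $\operatorname{div}F<0$. The zeros of $F$ correspond one-to-one to those of $g$, and $\det J$ has the sign of $g'=\partial_{v_e}g$.

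For $K_e<4$, the function $g'=2\rho(16+K_e,\cdot)-\rho(1+K_e,\cdot)$ has exactly two zeros $\pm x_0$, both simple. Also $g(\pm\infty,K_e)=\pm\frac12-\delta$ and $g(x_0,K_e)<0$. The local maximum $g(-x_0,K_e)$ is positive at $K_e=1$ if $\delta$ is small. It decreases strictly in $K_e$, because $\partial_{K_e}g=g''/2$, and it tends to $-\delta$ as $K_e\uparrow4$.

Let $m$ be the sink with $m_e<-x_0$. It disappears at a finite time $\eta$, when this maximum reaches zero. There $p$ is proportional to $(-1,1)$ and $q_e\ne0$, so $\fa\fb$ is a positive multiple of $(g'')^2\dot K_e$. The fold is therefore generic.

The outgoing orbit stays in the strip. It is bounded, because $d(v_e-v_i)/ds=-g$ and $g$ has the sign of $v_e$ when $|v_e|$ is large. Negative divergence excludes periodic orbits and homoclinic loops. By the Poincar\'e--Bendixson theorem, the orbit converges to the only other zero, which is a sink with $v_e>x_0$. By Lemma \ref{lem:generic}(i), the limiting mean excitatory activity jumps at $\eta$ from a negative to a positive value. This is the kind of abrupt change anticipated in \cite{MV}.

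\section{Discussion and Conclusion}

In this model the Gaussian form of the populations does not depend on balance. Balance is one of several behaviors of the fast equation for the means, and the limit \eqref{eq:limit} applies equally to oscillating and saturated networks. For a regular solution, \eqref{eq:vK} and \eqref{eq:occ} also give the size of any runaway activity:
\[
n^{-1/2}\hat v^n_\alpha(t)\to\int_0^te^{-(t-s)/\tau_\alpha}\int F_\alpha(v,K(s))\,\pi_{\Gamma_s}(dv)\,ds .
\]
Only states at infinity contribute to this integral.

The two generic ways of losing balance have different mechanisms. At a fold the leading delay is deterministic. At a Hopf point the spiking noise seeds an oscillation of amplitude about $n^{-5/8}$, and the delay is the time needed to amplify it.

We have not shown that $\eta^*=\infty$ in general. Lemma \ref{lem:generic} does not cover degenerate bifurcations, an unbounded approach to $\eta$, or outgoing orbits that spiral to infinity. Definition \ref{def:trans} does not cover a return from a state at infinity. We also leave open the subcritical Hopf point whose outgoing orbits lead to several stable states. Theorem \ref{thm:times} gives the time of departure in that case, and we expect the destination to remain random as $n\to\infty$.

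\section{Appendix: A Martingale Bound and the Fold Normal Form}

We use the following form of Bernstein's inequality \cite[Lemma 2.1]{vdG}.

\begin{lemma}\label{lem:bernstein}
Let $M$ be a locally square integrable martingale with $M_0=0$, jumps bounded by $b$, and $\langle M\rangle_T\le V$. Then for $x>0$,
\[
\mathbb P\Big(\sup_{t\le T}|M_t|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(V+bx)}\Big).
\]
\end{lemma}

At a generic fold, the center manifold theorem with parameters \cite[Chapter 5]{Kuz} provides $K$-dependent local coordinates $(x,y)$, of any prescribed finite smoothness, in which the fast flow is
\begin{equation}\label{eq:fold}
\frac{dx}{ds}=g(x,K)+O(|y|),\qquad\frac{dy}{ds}=-\nu(x,y,K)\,y,\qquad g(x,K)=h(K)+x^2b(x,K).
\end{equation}
Here $\nu\ge c>0$, $h(K_*)=0$, $\nabla h(K_*)\cdot G_*=\fa$ and $b(0,K_*)=\fb$. The coordinate $y$ measures the displacement from the center manifold. The coordinate $x$ is $p\cdot(v-w_*)$, translated so that the reduced field has its minimum at $x=0$.

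Suppose that the outgoing orbit returns to $w_*$ outside the strong stable manifold. Along its returning branch $y=O(e^{-c/|x|})$, so the loop is a circle of any prescribed finite smoothness. Every orbit on it tends to $w_*$ in both time directions. At $w_*$ the tangential eigenvalue is zero and the normal eigenvalue is negative, so the circle is normally attracting to every order. It therefore persists as an attracting invariant circle that depends on $K$ with any prescribed finite smoothness \cite{Fen}; see also \cite[Section 7.1]{Kuz}. We may use these circles as the center manifolds in \eqref{eq:fold} and extend $x$ to an angular coordinate. The velocity on the circle is then comparable to $h+x^2$ when $h>0$.

\end{document}
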